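\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks

\title{Zeroth-Order Dual Averaging for Minimax Excess Risk Optimization:\\ A Short Proof and a Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimax excess risk optimization (MERO) problem asks for one model whose excess risk is small under each of $m$ distributions. The main theorem of Gu and Xu (2024) asserts that their zeroth-order stochastic mirror descent (ZO-SMD) algorithm solves smooth and non-smooth MERO at the rate $\mathcal{O}(1/\sqrt t)$. We show that this is false as stated: on a two-dimensional instance with linear losses, the expected optimization error of ZO-SMD does not tend to zero. We give a short, self-contained proof of the claimed rate for a dual averaging version of the algorithm, under the same assumptions and with the same gradient estimators. One argument covers the smooth and the non-smooth case. It gives the bound $\mathcal{O}(\sqrt{d\ln m/t})$ in dimension $d$, at every round $t$.
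\end{abstract}

\section{Introduction}
A model trained on one distribution is often used on another. Group distributionally robust optimization (GDRO) guards against this by minimizing the largest of the risks $R_i(\w)=\E_{\z\sim\mathcal P_i}[\ell(\w;\z)]$, $i\in[m]$, over a set $\W\subset\mathbb R^d$ \citep{sagawa}. One very noisy distribution can determine this maximum, so \citet{agarwal} proposed subtracting from each risk its minimum $R_i^*=\min_{\W}R_i$. Following \citet{zhang}, we call the resulting problem minimax excess risk optimization (MERO) and write it over the probability simplex $\Delta_m$ as
\[
\min_{\w\in\W}\max_{\q\in\Delta_m}\ \phi(\w,\q):=\sum_{i=1}^m q_i\,[R_i(\w)-R_i^*].
\]
The optimization error of a pair $(\bar\w,\bar\q)$ is
\[
\epsilon_\phi(\bar\w,\bar\q)=\max_{\q\in\Delta_m}\phi(\bar\w,\q)-\min_{\w\in\W}\phi(\w,\bar\q)\ \ge 0 .
\]

\citet{gu} treat the case in which only values of $\ell$ are observed. Their main result (their Theorem~3 for smooth losses and Theorem~7 for non-smooth ones) asserts that their algorithm ZO-SMD satisfies $\E[\epsilon_\phi(\bar\w_t,\bar\q_t)]=\mathcal O(1/\sqrt t)$.

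\emph{That statement is false, so what we prove is a corrected version of it.} Section~\ref{sec:counter} gives an instance satisfying all of their assumptions on which ZO-SMD does not converge. The algorithm therefore has to change. We keep its estimators and its sampling scheme, retune its parameters, and make three modifications:
\begin{enumerate}
\item Mirror descent is replaced by its lazy form, dual averaging.
\item The output is the plain average of the iterates, and no averages are used inside the loop.
\item The $m$ auxiliary sequences that estimate the $R_i^*$ discard unusually large gradient estimates.
\end{enumerate}
For this algorithm and every $t\ge1$ we prove
\begin{equation}\label{eq:main}
\E[\epsilon_\phi(\bar\w_t,\bar\q_t)]\le(26DM+6C)\sqrt{\frac{1+\ln m}{t}} .
\end{equation}
Here $D$ measures the size of $\W$, $C$ bounds the loss, and $M=\mathcal O(\sqrt d)$ is explicit in both cases.

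The proof bounds $t\epsilon_\phi$ by three regrets: that of $\w_t$, that of $\q_t$, and the largest regret of an auxiliary sequence. One elementary inequality controls all three. We need no geometry on $\W\times\Delta_m$, no nested averages, no second convergence proof for non-smooth losses, and no imported lemma on the estimators.

The bound \eqref{eq:main} grows as $\sqrt d$, while the bounds claimed by Gu and Xu grow as $d$. In one respect it is weaker: in their bounds $\ln m$ enters only together with $C$. We do not recover that form, which they derive by exchanging an expectation with a maximum over $i$. Precise comparisons follow Theorems~\ref{thm:gap} and~\ref{thm:ns}.

\subsection{Related Works}
The closest work besides \citet{gu} is \citet{zhang}, who introduced the scheme of $m$ auxiliary learners running alongside a minimax solver. With bounded stochastic gradients, they obtain $\mathcal O(\sqrt{\ln m/T})$ by a multi-stage method when the horizon $T$ is known. Their anytime method has the rate $\mathcal O((\ln^2t+\ln^{1/2}m\,\ln^{3/2}t)/\sqrt t)$. Our argument also applies to their first-order setting, where it removes the factors of $\ln t$ from the bound in expectation.

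The tools we combine are known. Dual averaging and its regret bound are due to \citet{nesterov}, and \citet{bai} use this update to obtain anytime guarantees for GDRO. Bounding a duality gap by regrets goes back to \citet{freund}, and the ghost iterate to \citet{nemirovski}. Truncating gradients to obtain exponential tails from a variance bound is the method of \citet{juditsky}. The exponential moment computation is that of \citet{freedman}.

For the zeroth-order estimators, Lemma~\ref{lem:smooth} is essentially Lemma~1 of \citet{duchi15}. Lemma~\ref{lem:ns} is a variant of their Lemma~2 without the factor $\log d$, which \citet{shamir} removed for a different estimator. The translation estimate in its proof is standard in randomized smoothing \citep{duchi12}.

Finally, \citet{orabona} showed that entropic mirror descent with decreasing steps can suffer linear regret against an adversary; see also \citet{fang}. Our counterexample exploits the same weakness on a fixed stochastic instance. Its first step is a discrete form of a support argument in the manner of \citet{stroock}.

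\section{Preliminaries}
\subsection{Notations}
We assume $m\ge2$ and put $\Lambda=1+\ln m$. The space $\mathbb R^d$ carries a norm $\|\cdot\|_w$ with dual norm $\|\cdot\|_{w,*}$, and $\tau_1,\tau_2$ satisfy $\|\cdot\|_w\le\tau_1\|\cdot\|_2$ and $\|\cdot\|_{w,*}\le\tau_2\|\cdot\|_2$. By duality,
\[
\|\cdot\|_2\le\tau_1\|\cdot\|_{w,*},\qquad \|\cdot\|_2\le\tau_2\|\cdot\|_w .
\]
We write $\E_{j-1}$ for the expectation conditional on rounds $1,\dots,j-1$. The inequality $\sum_{j\le t}j^{-1/2}\le2\sqrt t$ is used without comment.

\subsection{Zeroth-Order Gradient Estimator}
In round $t$ we draw $r\ge1$ independent samples $\z_{t,i}^{(1)},\dots,\z_{t,i}^{(r)}$ from each $\mathcal P_i$. The estimator $\hat\g_t^{(i)}(\w)$ is the average over these samples of one of the following two vectors.

In the smooth case \citep{gao}, with $\uu$ uniform on the Euclidean unit sphere, it is
\begin{equation}\label{eq:sm}
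\frac{d}{\mu_t}\big[\ell(\w+\mu_t\uu;\z)-\ell(\w;\z)\big]\uu .
\end{equation}
In the non-smooth case \citep{duchi15} it is
\begin{equation}\label{eq:ns}
\frac{1}{\mu_{2,t}}\big[\ell(\w+\mu_{1,t}\uu+\mu_{2,t}\vv;\z)-\ell(\w+\mu_{1,t}\uu;\z)\big]\vv .
\end{equation}
In \eqref{eq:ns}, $\uu$ and $\vv$ are independent. Either both are standard normal, or $\uu$ is uniform on the ball of radius $\sqrt{d+2}$ and $\vv$ is uniform on that ball or on the sphere of radius $\sqrt d$. Directions are drawn independently for the $r$ samples and afresh in each round. They may be shared among the $m$ distributions.

\section{Zeroth-Order Stochastic Dual Averaging Algorithm}
Let $B_w$ be the Bregman distance of a function that is $1$-strongly convex on $\W$ for $\|\cdot\|_w$, and let $\mathbf o_w$ minimize that function. Let $D>0$ satisfy $B_w(\w,\mathbf o_w)\le D^2$ on $\W$. Since $B_w(\w,\mathbf o_w)\ge\frac12\|\w-\mathbf o_w\|_w^2$, the diameter of $\W$ is at most $2\sqrt2D\le3D$. On $\Delta_m$, let $B_q$ be the Kullback--Leibler divergence and $\mathbf o_q$ the uniform vector. Then $B_q(\cdot,\mathbf o_q)$ is $1$-strongly convex for $\|\cdot\|_1$ and is at most $\ln m$.

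In both cases we have a compact convex set $\mathcal X$ and a $1$-strongly convex function $\psi$ with $0=\min\psi\le\max\psi\le A^2$. Given $K>0$ and input vectors $\g_1,\g_2,\dots$, \emph{dual averaging} produces
\begin{equation}\label{eq:da}
\x_t=\argmin_{\x\in\mathcal X}\Big\{\sum_{j<t}\ip{\g_j}{\x}+\frac{\psi(\x)}{\eta_t}\Big\},\qquad \eta_t=\frac{A}{K\sqrt t}.
\end{equation}
We take $(\psi,A,K)=(B_w(\cdot,\mathbf o_w),D,M)$ on $\W$ and $(\psi,A,K)=(B_q(\cdot,\mathbf o_q),\sqrt{\ln m},C)$ on $\Delta_m$. The constants $C$ and $M$ are specified below. Algorithm~\ref{alg} runs $m+2$ copies of \eqref{eq:da}, and it uses no more loss evaluations per round than ZO-SMD.

\begin{algorithm}[ht]
\caption{Zeroth-Order Stochastic Dual Averaging (ZO-SDA)}\label{alg}
\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
\State Compute $\w_t,\w_t^{(1)},\dots,\w_t^{(m)}\in\W$ and $\q_t\in\Delta_m$ by \eqref{eq:da}, each from its own past inputs.
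\State Draw the samples and directions of round $t$.
\State Give $\w^{(i)}$ the input $\tilde\g_t^{(i)}=\hat\g_t^{(i)}(\w_t^{(i)})\cdot\mathbf 1\big\{\|\hat\g_t^{(i)}(\w_t^{(i)})\|_{w,*}\le M\sqrt{t/\Lambda}\big\}$, for $i\in[m]$.
\State Give $\w$ the input $\g_t^w=\sum_i q_{t,i}\,\hat\g_t^{(i)}(\w_t)$.
\State Give $\q$ the input $-\h_t$, where $h_{t,i}=\frac1r\sum_{k=1}^r\big[\ell(\w_t;\z_{t,i}^{(k)})-\ell(\w_t^{(i)};\z_{t,i}^{(k)})\big]$.
\State Output $\bar\w_t=\frac1t\sum_{j\le t}\w_j$ and $\bar\q_t=\frac1t\sum_{j\le t}\q_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The analysis needs only two properties of the estimator. We call it \emph{$M$-admissible} if, for all $t$, $i$ and $\w,\w'\in\W$,
\begin{equation}\label{eq:adm}
\E\|\hat\g_t^{(i)}(\w)\|_{w,*}^2\le M^2,\qquad
R_i(\w)-R_i(\w')\le\ip{\E\hat\g_t^{(i)}(\w)}{\w-\w'}+\frac{DM}{\sqrt t}.
\end{equation}
Averaging preserves the mean and does not increase the second moment, so it suffices to check \eqref{eq:adm} for $r=1$.

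\subsection{ZO-SDA for Smooth MERO}
\subsubsection{Technical Preparation}
The assumptions are those of \citet{gu}. The estimators evaluate $\ell$ outside $\W$. We therefore understand the convexity and Lipschitz conditions to hold on a convex set $\mathcal U\supset\W$ containing all possible query points, as their proofs also require. The bounds $C$, $G$ and $\sigma$ are needed only on $\W$.

\begin{assumption}\label{a1}
The set $\W$ is compact and convex, and each $R_i$ is convex.
\end{assumption}
\begin{assumption}\label{a2}
On $\W$, the loss takes values in $[0,C]$.
\end{assumption}
\begin{assumption}\label{a3}
Each $\nabla\ell(\cdot;\z)$ is $L$-Lipschitz from $\|\cdot\|_w$ to $\|\cdot\|_{w,*}$, and $\|\nabla R_i\|_{w,*}\le G$ on $\W$.
\end{assumption}
\begin{assumption}\label{a4}
On $\W$, $\E_{\z\sim\mathcal P_i}\|\nabla\ell(\w;\z)-\nabla R_i(\w)\|_{w,*}^2\le\sigma^2$ for each $i$.
\end{assumption}

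\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{a1}, \ref{a3} and \ref{a4} hold, and let $0<\mu_t\le(G+\sigma)/(\tau_1L\sqrt{dt})$. Then the estimator \eqref{eq:sm} is $M$-admissible with $M=2\tau_1\tau_2\sqrt d\,(G+\sigma)$.
\end{lemma}
\begin{proof}
By Taylor's formula, \eqref{eq:sm} equals $d\ip{\nabla\ell(\w;\z)}{\uu}\uu$ plus an error of dual norm at most $\tau_1^2\tau_2dL\mu_t/2\le M/(4\sqrt t)$. Since $\E[\uu\uu^\top]=I/d$, the main term has mean $\nabla R_i(\w)$ and second moment at most
\[
\tau_2^2d\,\E\|\nabla\ell(\w;\z)\|_2^2\le\tau_1^2\tau_2^2d\,(G+\sigma)^2=M^2/4 .
\]
Minkowski's inequality gives the first part of \eqref{eq:adm}. The second follows from the convexity of $R_i$ and $\|\w-\w'\|_w\le3D$.
\end{proof}

In the next lemma, $\|\cdot\|$ is the norm for which $\psi$ is strongly convex.

\begin{lemma}\label{lem:da}
For arbitrary inputs, the iterates \eqref{eq:da} satisfy
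\begin{equation}\label{eq:reg}
\max_{\x\in\mathcal X}\sum_{j\le t}\ip{\g_j}{\x_j-\x}\le AK\sqrt t+\sum_{j\le t}\frac{\eta_j}2\|\g_j\|_*^2 .
\end{equation}
If each $\g_j$ is determined by rounds $1,\dots,j$ and $\E\|\g_j\|_*^2\le K^2$, then
\begin{equation}\label{eq:ereg}
\E\max_{\x\in\mathcal X}\sum_{j\le t}\ip{\E_{j-1}\g_j}{\x_j-\x}\le6AK\sqrt t .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Phi_j$ be the function that $\x_j$ minimizes in \eqref{eq:da}. By strong convexity, for every $\x\in\mathcal X$,
\[
\Phi_j(\x)+\ip{\g_j}{\x}\ge\Phi_j(\x_j)+\frac{\|\x-\x_j\|^2}{2\eta_j}+\ip{\g_j}{\x}\ge\Phi_j(\x_j)+\ip{\g_j}{\x_j}-\frac{\eta_j}2\|\g_j\|_*^2 .
\]
The left side is at most $\Phi_{j+1}(\x)$, because $\psi\ge0$ and $\eta_j$ decreases. Take $\x=\x_{j+1}$ for $j<t$ and an arbitrary $\x$ for $j=t$, and add the inequalities. Since $\Phi_1(\x_1)=0$ and $\psi(\x)/\eta_t\le AK\sqrt t$, this gives \eqref{eq:reg}.

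Next put $\boldsymbol\xi_j=\E_{j-1}\g_j-\g_j$, so that $\E\|\boldsymbol\xi_j\|_*^2\le4K^2$. Let $\y_j$ be the iterates \eqref{eq:da} for the inputs $\boldsymbol\xi_j$, with $2K$ in place of $K$. We have
\[
\ip{\E_{j-1}\g_j}{\x_j-\x}=\ip{\g_j}{\x_j-\x}+\ip{\boldsymbol\xi_j}{\y_j-\x}+\ip{\boldsymbol\xi_j}{\x_j-\y_j}.
\]
Sum over $j$, maximize over $\x$ and take expectations. By \eqref{eq:reg}, the first two terms contribute at most $2AK\sqrt t$ and $4AK\sqrt t$. The third does not involve $\x$ and has mean zero.
\end{proof}

\subsubsection{Complexity Analysis}
We begin with the estimates of the minimal risks. Write $e_{j,i}=R_i(\w_j^{(i)})-R_i^*\ge0$.

\begin{theorem}\label{thm:min}
If Assumption~\ref{a1} holds and the estimator is $M$-admissible, then for all $t\ge1$,
\[
\E\max_{i\in[m]}\sum_{j\le t}e_{j,i}\le18DM\sqrt{\Lambda t}.
\]
In particular, $\bar\w_t^{(i)}=\frac1t\sum_{j\le t}\w_j^{(i)}$ satisfies $\E\max_i[R_i(\bar\w_t^{(i)})-R_i^*]\le18DM\sqrt{\Lambda/t}$.
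\end{theorem}
\begin{proof}
Fix $i$ and a minimizer $\w_*$ of $R_i$ on $\W$. Abbreviate $\tilde\g_j=\tilde\g_j^{(i)}$ and $\boldsymbol\delta_j=\w_j^{(i)}-\w_*$. Truncation at the level $M\sqrt{j/\Lambda}$ moves the conditional mean of the estimator by at most $M^2/(M\sqrt{j/\Lambda})=M\sqrt{\Lambda/j}$. Since $\|\boldsymbol\delta_j\|_w\le3D$, \eqref{eq:adm} gives
\[
e_{j,i}\le\ip{\E_{j-1}\tilde\g_j}{\boldsymbol\delta_j}+4DM\sqrt{\Lambda/j}.
\]
Put $Y_j=\frac{\eta_j}2\|\tilde\g_j\|_{w,*}^2-\ip{\tilde\g_j}{\boldsymbol\delta_j}$, where $\eta_j=D/(M\sqrt j)$. Then $\ip{\E_{j-1}\tilde\g_j}{\boldsymbol\delta_j}\le DM/(2\sqrt j)-\E_{j-1}Y_j$, and \eqref{eq:reg} says that $0\le DM\sqrt t+\sum_{j\le t}Y_j$. Adding these inequalities,
\begin{equation}\label{eq:aux}
\sum_{j\le t}e_{j,i}\le10DM\sqrt{\Lambda t}+N_i,\qquad N_i:=\sum_{j\le t}(Y_j-\E_{j-1}Y_j).
\end{equation}

The truncation ensures $\eta_j\|\tilde\g_j\|_{w,*}\le D$, and hence $|Y_j|\le4D\|\tilde\g_j\|_{w,*}$. With $\theta=\sqrt{\Lambda/t}\,/(4DM)$, it follows that $\theta Y_j\le1$ and $\theta^2\E_{j-1}Y_j^2\le\Lambda/t$ for $j\le t$. Since $e^s\le1+s+s^2$ for $s\le1$,
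\[
\E_{j-1}e^{\theta Y_j}\le\exp\big(\theta\,\E_{j-1}Y_j+\Lambda/t\big),\qquad\text{and so}\qquad\E e^{\theta N_i}\le e^\Lambda .
\]
By Jensen's inequality,
\[
\E\max_iN_i\le\frac1\theta\ln\sum_i\E e^{\theta N_i}\le\frac{2\Lambda}\theta=8DM\sqrt{\Lambda t}.
\]
Together with \eqref{eq:aux} this proves the first claim. The second follows by convexity.
\end{proof}

We turn to the optimization error.

\begin{theorem}\label{thm:gap}
If Assumptions~\ref{a1} and \ref{a2} hold and the estimator is $M$-admissible, then Algorithm~\ref{alg} satisfies \eqref{eq:main} for all $t\ge1$. In particular, under Assumptions~\ref{a1}--\ref{a4} and with the parameters of Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:smoothrate}
\E[\epsilon_\phi(\bar\w_t,\bar\q_t)]\le\big(52\,\tau_1\tau_2\sqrt d\,D(G+\sigma)+6C\big)\sqrt{\Lambda/t}=\mathcal O(1/\sqrt t).
\end{equation}
\end{theorem}
\begin{proof}
We have $R_i(\w_j)-R_i^*=\E_{j-1}h_{j,i}+e_{j,i}$ with $e_{j,i}\ge0$. This and \eqref{eq:adm} give, for all $\w\in\W$ and $\q\in\Delta_m$,
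\begin{align*}
\phi(\w_j,\q)-\phi(\w_j,\q_j)&\le\ip{\E_{j-1}\h_j}{\q-\q_j}+\sum_iq_ie_{j,i},\\
\phi(\w_j,\q_j)-\phi(\w,\q_j)&\le\ip{\E_{j-1}\g_j^w}{\w_j-\w}+DM/\sqrt j .
\end{align*}
Add the two lines and sum over $j\le t$. Since $\phi$ is convex in $\w$ and linear in $\q$,
\begin{align*}
t\,\epsilon_\phi(\bar\w_t,\bar\q_t)\le{}&\max_{\q}\sum_{j\le t}\ip{\E_{j-1}\h_j}{\q-\q_j}+\max_i\sum_{j\le t}e_{j,i}\\
&+\max_{\w}\sum_{j\le t}\ip{\E_{j-1}\g_j^w}{\w_j-\w}+2DM\sqrt t .
\end{align*}
Here $\|\h_j\|_\infty\le C$, and $\E\|\g_j^w\|_{w,*}^2\le M^2$ by convexity of the squared norm. By \eqref{eq:ereg} and Theorem~\ref{thm:min}, the expectation of the right side is at most
\[
6C\sqrt{t\ln m}+18DM\sqrt{\Lambda t}+6DM\sqrt t+2DM\sqrt t\le(26DM+6C)\sqrt{\Lambda t}.\qedhere
\]
\end{proof}

By the AM--GM inequality, the bound claimed in Theorem~3 of \citet{gu} is at least $\big(88\tau_1\tau_2dD(G+\sigma)+26C\sqrt{\ln m}\big)/\sqrt{t+2}$. Thus \eqref{eq:smoothrate} gives Algorithm~\ref{alg} that bound, constants included, whenever $\Lambda\le d$ and $t\ge2$.

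The update rule enters the proofs only through \eqref{eq:reg}. If the horizon $T$ is known, ordinary mirror descent with the constant step $A/(K\sqrt T)$ also satisfies \eqref{eq:reg} at $t=T$ \citep[Lemma~2.1]{nemirovski}. Our bounds at time $T$ then hold for it as well.

\subsection{ZO-SDA for Non-smooth MERO}
The algorithm and its analysis are unchanged. It remains only to check \eqref{eq:adm} for the estimator \eqref{eq:ns}.

\subsubsection{Technical Preparation}
\begin{assumption}\label{a5}
Each $\ell(\cdot;\z)$ is $L^*$-Lipschitz for $\|\cdot\|_2$.
\end{assumption}

\begin{lemma}\label{lem:ns}
Let Assumptions~\ref{a1} and \ref{a5} hold, and let $0<\mu_{1,t}\le\tau_2D/\sqrt t$ and $0<\mu_{2,t}\le\mu_{1,t}/(24d^{3/2}\sqrt t)$. Then the estimator \eqref{eq:ns} is $M$-admissible with $M=2\tau_2L^*\sqrt d$.
\end{lemma}
\begin{proof}
We first show that, for every bounded measurable $f$, scalar or vector valued, and every $\mathbf b\in\mathbb R^d$,
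\begin{equation}\label{eq:shift}
\|\E f(\uu+\mathbf b)-\E f(\uu)\|_2\le2\|\mathbf b\|_2\sup\|f\|_2 .
\end{equation}
On each line parallel to $\mathbf b$, the density of $\uu$ is symmetric and unimodal. Translation by $\mathbf b$ therefore changes it in $L^1$ by at most $2\|\mathbf b\|_2$ times its central value. Integrating over the lines gives $2\|\mathbf b\|_2\,p(0)$, where $p$ is the density of one coordinate of $\uu$. Now $p(s)/p(0)$ equals $e^{-s^2/2}$ or $(1-\frac{s^2}{d+2})^{(d-1)/2}$ on $[-1,1]$, and both are at least $1/2$ there. Hence $p(0)\le1$, which proves \eqref{eq:shift}.

Drop the index $t$. Let $\hat\g$ be the vector \eqref{eq:ns}, and put $\x=\w+\mu_1\uu$ and $\rho=\mu_2/\mu_1$. Set $\nabla\ell=0$ where it is undefined. Since $\x$ has a density, the theorems of Rademacher and Fubini give, almost surely, $\E_\z\nabla\ell(\x;\z)=\nabla R_i(\x)$ and
\[
\hat\g=\int_0^1\ip{\nabla\ell(\w+\mu_1(\uu+s\rho\vv);\z)}{\vv}\,\vv\,ds .
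\]
The law of $\vv$ is rotation invariant, with $\E[\vv\vv^\top]=I$, $\E\|\vv\|_2^4\le3d^2$ and $\E\|\vv\|_2^6\le15d^3$. Thus $\E\|\vv\|_2^3\le4d^{3/2}$ and $\E\|\vv\|_2^5\le10d^{5/2}$. Condition on $\vv$ and $\z$, and remove the shift $s\rho\vv$ by \eqref{eq:shift}, using Jensen's inequality in $s$ for the first line:
\begin{align*}
\E\|\hat\g\|_2^2&\le\E\big[\ip{\nabla\ell(\x;\z)}{\vv}^2\|\vv\|_2^2\big]+2\rho{L^*}^2\E\|\vv\|_2^5\le(3d+20\rho d^{5/2}){L^*}^2\le4d{L^*}^2,\\
\|\E\hat\g-\E\nabla R_i(\x)\|_2&\le2\rho L^*\,\E\|\vv\|_2^3\le L^*/(3\sqrt t).
\end{align*}
The first line gives the first part of \eqref{eq:adm}. For the second part, convexity and $\E\|\uu\|_2\le\sqrt d$ yield
\[
\ip{\E\nabla R_i(\x)}{\w-\w'}\ge\E R_i(\w+\mu_1\uu)-\E R_i(\w'+\mu_1\uu)\ge R_i(\w)-R_i(\w')-L^*\mu_1\sqrt d .
\]
As $\|\w-\w'\|_2\le3\tau_2D$, the total error is at most $\tau_2DL^*(1+\sqrt d)/\sqrt t\le DM/\sqrt t$.
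\end{proof}

\subsubsection{Complexity Analysis}
\begin{theorem}\label{thm:ns}
Under Assumptions~\ref{a1}, \ref{a2} and \ref{a5}, and with the parameters of Lemma~\ref{lem:ns}, Algorithm~\ref{alg} satisfies, for all $t\ge1$,
\begin{align*}
\E\max_i\big[R_i(\bar\w_t^{(i)})-R_i^*\big]&\le36\,\tau_2\sqrt d\,DL^*\sqrt{\Lambda/t},\\
\E[\epsilon_\phi(\bar\w_t,\bar\q_t)]&\le\big(52\,\tau_2\sqrt d\,DL^*+6C\big)\sqrt{\Lambda/t}=\mathcal O(1/\sqrt t).
\end{align*}
\end{theorem}
\begin{proof}
Apply Theorems~\ref{thm:min} and \ref{thm:gap} with the constant $M$ of Lemma~\ref{lem:ns}.
\end{proof}

The bound claimed in Theorem~7 of \citet{gu} is at least an absolute multiple of $(\tau_2d^{3/4}DL^*+C\sqrt{\ln m})/\sqrt t$. Theorem~\ref{thm:ns} gives it, up to an absolute constant, whenever $\Lambda\le\sqrt d$. Assumption~\ref{a4}, which they also impose in this case, is not needed.

\section{Non-convergence of ZO-SMD}\label{sec:counter}
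This section shows that the algorithm had to be changed. It is independent of the proofs above.

ZO-SMD differs from Algorithm~\ref{alg} as follows. Each sequence is updated, without truncation, by $\x_{t+1}=\argmin_\x\{\eta_t\ip{\g_t}{\x}+B(\x,\x_t)\}$. The steps are $\alpha/\sqrt{t+1}$ for $\w$, $\beta/\sqrt{t+1}$ for $\q$ and $\gamma/\sqrt{t+1}$ for $\w^{(i)}$, with certain constants $\alpha,\beta,\gamma>0$. A bar denotes the average over $\lceil t/2\rceil\le j\le t$ weighted by the steps, and $\h_t$ is formed with $\bar\w_t^{(i)}$ in place of $\w_t^{(i)}$.

Telescoping over this window leaves the term $B(\x,\x_{\lceil t/2\rceil})$, which \citet{gu} bound as if it were $B(\x,\x_1)$. On the simplex it can be of order $\sqrt t$. In the example below, noise first makes one distribution look easy, so that its weight becomes exponentially small. Noise then makes it the hardest one, and its weight cannot recover in time.

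\begin{theorem}\label{thm:counter}
There is an instance with $d=2$ and $m=3$, satisfying Assumptions~\ref{a1}--\ref{a5}, with the following property. For either estimator, any smoothing parameters, any $r\ge1$ and any $\alpha,\beta,\gamma>0$, ZO-SMD has
\[
\liminf_{t\to\infty}\E[\epsilon_\phi(\bar\w_t,\bar\q_t)]>0 .
\]
\end{theorem}
\begin{proof}
Let $\W=[-1,1]^2$ with the Euclidean norm and $B_w(\w,\w')=\frac12\|\w-\w'\|_2^2$, and write $\w=(x,y)$. Put $\mathbf a_1=(1,0)$, $\mathbf a_2=(-1,0)$ and $\mathbf a_3=(0,1)$. A sample from $\mathcal P_i$ is $\z=\mathbf a_i\pm\mathbf a_3$ with a fair random sign, and $\ell(\w;\z)=2+\ip{\z}{\w}$. The assumptions hold with $D=G=\sigma=L=1$, $L^*=2$ and $C=4$. Since $R_i(\w)-R_i^*=1+\ip{\mathbf a_i}{\w}$,
\[
\epsilon_\phi(\bar\w_t,\bar\q_t)\ge(1+\bar y_t)-\phi(\mathbf 0,\bar\q_t)=\bar y_t .
\]
It suffices to show that $\bar y_t\ge1/2$ with probability bounded away from zero.

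Both estimators are averages of vectors $\ip{\z}{\vv}\vv$ with $\E[\vv\vv^\top]=I$; in the smooth case $\vv=\sqrt2\,\uu$. They are therefore unbiased. With $\Pi$ the projection onto $[-1,1]$ and $\eta_j=\alpha/\sqrt{j+1}$,
\begin{equation}\label{eq:y}
y_{j+1}=\Pi\big(y_j-\eta_jq_{j,3}+\eta_j\xi_j\big),
\end{equation}
where $\E_{j-1}\xi_j=0$ and $\E_{j-1}|\xi_j|^3$ is bounded by a constant. The random signs alone contribute a variance of $\frac1r\sum_iq_{j,i}^2\,\E v_2^4$, so $\E_{j-1}\xi_j^2\ge1/(3r)$. Below, $n$ is large and no constant depends on $n$.

\medskip\noindent(1) \emph{The noise follows a prescribed path with constant probability.}
Let $p_k$ be the piecewise linear function of $k$ with values $0,-2,-2,0,0$ at $n,4n,400n,440n,900n$. Put
\[
X_k=\sum_{j=n}^{k-1}\eta_j\xi_j,\qquad Z_k=X_k-p_k,\qquad \mathcal A_k=\{|Z_j|<1/8\text{ for }n\le j\le k\}.
\]
For some constant $\kappa$ and all $n\le k<900n$, the increment $Z_{k+1}-Z_k$ has conditional mean $a/n$ and conditional second moment $b/n$, with $|a|\le\kappa$ and $1/\kappa\le b\le\kappa$. Its conditional third absolute moment is $\mathcal O(n^{-3/2})$.

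The function $F(s)=(1-64s^2)_+^4$ is three times continuously differentiable. There is a constant $\lambda$ such that $aF'+\frac b2F''\ge-\lambda F$ for all such $a$ and $b$. Indeed, just inside the endpoints $\pm1/8$, $F''$ is positive and of order $(1-64s^2)^2$, while $F'$ is of order $(1-64s^2)^3$. On the rest of the interval $F$ is bounded away from zero, and outside it all three functions vanish. Taylor's formula now gives
\[
\E_{k-1}F(Z_{k+1})\ge(1-\lambda/n)F(Z_k)-\mathcal O(n^{-3/2}).
\]
Multiply by $\mathbf 1_{\mathcal A_k}$ and note that $F(Z_{k+1})\mathbf 1_{\mathcal A_k}=F(Z_{k+1})\mathbf 1_{\mathcal A_{k+1}}$. Iterating from $F(Z_n)=1$ and using $F\le1$, we find that $\mathcal A:=\mathcal A_{900n}$ has probability at least $e^{-899\lambda}-o(1)$.

\medskip\noindent(2) \emph{On $\mathcal A$, the coordinate $y$ stays low for a long time.}
By \eqref{eq:y}, $y_{j+1}\le\max\{-1,\,y_j+\eta_j\xi_j\}$. By induction,
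\[
y_k\le\max\Big\{y_n+X_k,\ -1+\max_{n<l\le k}(X_k-X_l)\Big\}.
\]
On $\mathcal A$ this is at most $-3/4$ for $4n\le k\le400n$. Using $y_j\le1$ for the other indices, we get for $400n\le k\le900n$
\begin{equation}\label{eq:low}
\sum_{j<k}\frac{y_j}{\sqrt{j+1}}\le2\sqrt n\Big[2-\frac34(20-2)+(30-20)\Big]+\mathcal O(1)=-3\sqrt n+\mathcal O(1).
\end{equation}

\medskip\noindent(3) \emph{The weight $q_3$ becomes negligible.}
Put $H_j=h_{j,3}-\frac12(h_{j,1}+h_{j,2})$. The entropic update is $q_{j+1,i}\propto q_{j,i}\exp(\beta h_{j,i}/\sqrt{j+1})$, so
\[
\ln q_{k,3}\le\ln\frac{q_{k,3}}{\sqrt{q_{k,1}q_{k,2}}}=\beta\sum_{j<k}\frac{H_j}{\sqrt{j+1}} .
\]
With $\bar e_{j,i}=R_i(\bar\w_j^{(i)})-R_i^*\ge0$, we have $\E_{j-1}H_j=y_j-\bar e_{j,3}+\frac12(\bar e_{j,1}+\bar e_{j,2})$.

The auxiliary sequences are projected stochastic gradient descent. For a minimizer $\w_*$ of $R_i$,
\[
\frac{2\gamma}{\sqrt{l+1}}\,\E[R_i(\w_l^{(i)})-R_i^*]\le\E\|\w_l^{(i)}-\w_*\|_2^2-\E\|\w_{l+1}^{(i)}-\w_*\|_2^2+\mathcal O(1/l).
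\]
Summing over $\lceil j/2\rceil\le l\le j$ gives $\E\bar e_{j,i}=\mathcal O(1/\sqrt j)$, because $\W$ is bounded. This estimate and Doob's inequality for the bounded martingale differences $H_j-\E_{j-1}H_j$ yield
\[
\E\max_{k\le900n}\Big|\sum_{j<k}\frac{H_j-y_j}{\sqrt{j+1}}\Big|=\mathcal O(\ln n).
\]
By Markov's inequality, this maximum is at most $\sqrt n$ with probability $1-o(1)$. Let $\mathcal A'$ be the intersection of that event with $\mathcal A$. By \eqref{eq:low}, on $\mathcal A'$ we have $q_{k,3}\le e^{-\beta\sqrt n}$ for $400n\le k\le900n$.

\medskip\noindent(4) \emph{On $\mathcal A'$, the coordinate $y$ then stays high.}
The total drift $\sum_j\eta_jq_{j,3}$ over $400n\le j\le900n$ is $o(1)$. Using $\Pi(s)\ge\min\{1,s\}$ in \eqref{eq:y}, we obtain for $440n\le k\le900n$
\[
y_k\ge\min\Big\{y_{400n}+X_k-X_{400n},\ 1+\min_{400n<l\le k}(X_k-X_l)\Big\}-o(1)\ge\frac34-o(1).
\]
For large $t$ and $n=\lceil t/900\rceil$, the averaging window $[\lceil t/2\rceil,t]$ lies in $[440n,900n]$. Hence $\bar y_t\ge1/2$ on $\mathcal A'$. Since $\epsilon_\phi\ge0$, the lower limit in the theorem is at least $\frac12e^{-899\lambda}$.
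\end{proof}

\section{Conclusions and Future Work}
The $\mathcal O(1/\sqrt t)$ guarantee for zeroth-order MERO fails for mirror descent with averaging over the last half of the iterates. It holds, under the same assumptions, for a dual averaging version of that algorithm. The proof rests on one regret inequality and one exponential moment, and it uses the estimator only through the two conditions in \eqref{eq:adm}. We have not determined whether the factor $\sqrt{1+\ln m}$ on the term $DM$ in \eqref{eq:main} is necessary.

\end{document}
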